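\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbb{I}}
\date{}

\begin{document}
\begin{center}
{\LARGE A sharp Wilks theorem without densities for poverty measures with relative poverty lines}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
Standard inference on a poverty measure with an estimated poverty line relies on income densities, which rounded or heaped incomes do not have. This paper removes the smoothness assumption. For a rank-dependent index, or a linear contrast between several populations, we bound the law of the empirical likelihood ratio, asymptotically and uniformly over discrete, singular and continuous distributions. The bound is the law of the squared distance from a Gaussian vector to the boundary of an explicit cone, and for quantile-based lines it cannot be improved. It rests on a new Gaussian inequality, valid in every dimension: among all surfaces separating a convex cone from its opposite, the boundary of the cone has the smallest neighbourhoods. We deduce tests that are uniformly valid without densities and lose no first-order precision when densities exist. For one population, the ordinary 95\% likelihood interval has asymptotic coverage above 90.1\%, however irregular the distribution.\\

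\textit{\textbf{2010 AMS Classification}}: 60E15, 62G10, 62G15, 62G20, 62P20.

\section{Introduction}
Let $G$ be the distribution function of a nonnegative income $Y$, and $G^{-1}$ its left-continuous inverse. For a poverty line $z$, a weighting function $w$ and a deprivation function $f$, consider
\begin{equation}\label{J}
J(G,z)=\int_0^{G(z)}w[u,G(z)]\,f(G^{-1}(u),z)\,du .
\end{equation}
For continuous $G$ this is the general index of Seck and Lo \cite{sl}. Table \ref{t0} lists the usual cases in terms of $W(u,v)=\int_0^uw(s,v)\,ds$. The line is relative: either $z(G)=kG^{-1}(p)$ or $z(G)=k\mu_G$, where $\mu_G$ is the mean. We write $J(G)=J(G,z(G))$.

\begin{table}[htbp]
$$\begin{array}{ccc}\hline
\text{Index}&W(u,v)&f(y,z)\\ \hline
\text{Headcount}&u&1\\
\text{FGT}(q)&u&(1-y/z)^q\\
\text{Sen}&2u-u^2/v&1-y/z\\
\text{Shorrocks}&2u-u^2&1-y/z\\
\text{Kakwani type},\ q\ge1&v[1-(1-u/v)^{q+1}]&\text{a power of }1-y/z\\ \hline
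\end{array}$$
\caption{Some indices covered by our results.}\label{t0}
\end{table}

The effect of estimating the line was studied by Preston \cite{pr}, Zheng \cite{zh} and Berger and Skinner \cite{bs}. Seck and Lo treated rank-dependent indices, with the aim of testing $J(G_1)=\lambda J(G_2)$ and so measuring by how much poverty has changed. These analyses need the rate at which the index responds to an error in the line, and this rate involves the income density. Empirical likelihood \cite{ow} has been applied to the low income proportion \cite{yqq} and to Sen-type indices \cite{ssk}. Its chi-square limit allows nonsmooth estimating functions, but still requires their expectations to be smooth \cite{mvv}.

Without smoothness the normal approximation can fail badly. Suppose that incomes are heaped at $y_0<y_1$, that $G=p$ on $[y_0,y_1)$, and that $J(G,ky_1)>J(G,ky_0)$. The sample quantile falls on each heap with probability tending to $1/2$. No interval that shrinks around the plug-in estimate then has limiting coverage above $1/2$.

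Our goal is to find out exactly what survives of Wilks' theorem. Without a density, the null hypothesis is locally an unknown surface, which may have corners and steps at the scale $n^{-1/2}$ and need not converge as $n$ grows. The theory of likelihood ratios at singular points \cite{ch,dr}, including its recent empirical likelihood version \cite{na}, needs a tangent cone. The uniform bounds of Andrews and Mikusheva \cite{am} need bounded curvature to improve on projection. One can always project a joint confidence region, or double the one-sided bounds of order-restricted inference \cite{ss}, but both devices are conservative.

We use one structural fact instead: raising the line cannot lower poverty. It forces the null surface to separate a convex cone from its opposite. We prove that the boundary of the cone is then least favourable, at all levels at once. To our knowledge this inequality is new. It is related in spirit to Gromov's waist inequality \cite{gr}, whose extremal sets are flat.

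Section 2 contains the inequality and the main theorem. Section 3 turns them into tests, Section 4 gives numerical values, and Section 5 records exact consequences for other monotone parameters. The asymptotic proofs are in the Appendix.

\section{Construction of the statistic and asymptotic results}
We observe $m$ independent random samples, of sizes $n_1,\dots,n_m$, from $G_1,\dots,G_m$. The number $m$ is fixed, and the parameter is
$$\theta=\sum_{i=1}^m a_iJ(G_i),\qquad a_i\neq0 .$$
Give the observations of sample $i$ positive weights $\pi_{ij}$ with sum one. Let $\theta(\pi)$ be the parameter of the weighted distributions, and put $\ell(\pi)=-2\sum_{i,j}\log(n_i\pi_{ij})$. Equal weights give the plug-in estimator $\hat\theta$. Our statistic is
\begin{equation}\label{R}
R(\vartheta)=\max\Big\{\inf_{\theta(\pi)\ge\vartheta}\ell(\pi),\ \inf_{\theta(\pi)\le\vartheta}\ell(\pi)\Big\}.
\end{equation}
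This is Owen's profile statistic, written with inequalities because $\theta(\pi)$ may jump. The set $\{\vartheta:R(\vartheta)\le c\}$ is an interval containing $\hat\theta$.

We impose two conditions on the index. They hold throughout Table \ref{t0}; the Watts index must be truncated.
\begin{itemize}
\item[(A.1)] $f$ takes values in $[0,1]$, is nonincreasing in $y$ and is nondecreasing in $z$.
\item[(A.2)] $W$ is twice continuously differentiable on $\{0\le u\le v\le1,\ v>0\}$, and its first partial derivatives $W_u,W_v$ are bounded and nonnegative.
\end{itemize}
With the initial intervals $I_{\xi,z}=\{y\le z:f(y,z)>\xi\}$, formula \eqref{J} becomes
\begin{equation}\label{layer}
J(G,z)=\int_0^1W[G(I_{\xi,z}),G(z)]\,d\xi .
\end{equation}
Hence $J(G,z)$ is nondecreasing in $z$ for every $G$. At a fixed line, its influence function is, up to centring,
$$\psi_{G,z}(y)=\int_0^1\big\{W_u[G(I_{\xi,z}),G(z)]\,\ind(y\in I_{\xi,z})+W_v[G(I_{\xi,z}),G(z)]\,\ind(y\le z)\big\}\,d\xi .$$
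This function is bounded, nonincreasing and zero above $z$. Define displaced lines and a score on $(0,1)$ by
$$\begin{array}{lll}
z_\delta(G)=kG^{-1}(p+\delta),&\zeta_G(u)=\ind(u>p)&\text{for a quantile line},\\[2pt]
z_\delta(G)=k\mu_G(1+\delta),&\zeta_G(u)=G^{-1}(u)/\mu_G&\text{for a mean line}.
\end{array}$$
Let $\Sigma(G,z)$ be the covariance matrix of $\big(\psi_{G,z}(G^{-1}(U)),\zeta_G(U)\big)$, where $U$ is uniform on $(0,1)$. No density enters it. For small $\varepsilon>0$, let $\mathcal G_\varepsilon$ be the set of all $G$ such that
\begin{itemize}
\item[(A.3)] the eigenvalues of $\Sigma(G,z_\delta(G))$ are at least $\varepsilon$ for $|\delta|\le\varepsilon$, and $\mathbb E\zeta_G(U)^4\le1/\varepsilon$.
\end{itemize}
This condition allows atoms, gaps and singular parts anywhere. For the headcount with a quantile line, it holds when the poverty rates at the lines $z_\delta(G)$ stay in a compact subset of $(0,p)$.

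The response of the index to the line, at sample size $n$, is the nondecreasing function
$$h(t)=\sqrt n\,\big[J(G,z_{t/\sqrt n}(G))-J(G)\big],$$
where $t/\sqrt n$ is truncated to $[-\varepsilon,\varepsilon]$. Classical theory assumes that $h$ tends to a linear function. We replace its slope by an interval of slopes. A closed interval $S\subset[0,\infty)$ is called an \emph{$\eta$-bracket} for $(G,n)$ if
\begin{equation}\label{br}
h(t+\eta)\ge\inf_{s\in S}st-\eta\quad\text{and}\quad h(t-\eta)\le\sup_{s\in S}st+\eta\qquad\text{for }|t|\le1/\eta .
\end{equation}
Since $h$ is nondecreasing and $h(0)=0$, the interval $[0,\infty)$ is always a bracket.

Put $b_i=a_i/\sqrt{n_i}$. For $S=S_1\times\dots\times S_m$, let $K(S)$ be the interior of the convex cone
$$\Big\{(v_i,t_i)_{i\le m}\in\R^{2m}:\ \sum_ib_i(v_i+s_it_i)\ge0\ \text{ for all }s\in S\Big\}.$$
Let $\Sigma$ be block diagonal with blocks $\Sigma(G_i,z(G_i))$. Distances $d(\cdot,\cdot)$ are measured in the norm $|x|^2=x'\Sigma^{-1}x$. The reference variable is
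$$\Lambda(S,\Sigma)=d\big(X,\partial K(S)\big)^2,\qquad X\sim N(0,\Sigma).$$
If $S$ is a single point, then $K(S)$ is a half-space and $\Lambda$ is $\chi^2_1$. The following inequality explains the role of $\Lambda$ in general.

\begin{theorem}\label{cone}
Let $X\sim N(0,\Sigma)$ be a nondegenerate Gaussian vector of any finite dimension, and let $K$ be a nonempty open convex cone. For every set $A$ with $K\subset A$ and $A\cap(-K)=\emptyset$, and every $r>0$,
$$\Pp\{d(X,\partial A)<r\}\ \ge\ \Pp\{d(X,\partial K)<r\}.$$
\end{theorem}
\textbf{Proof.} We may take $\Sigma$ to be the identity. Say that a set \emph{cuts} a ball if the ball meets both the set and its complement. Let $o_A(x)$ be the indicator that $A$ cuts the open ball of centre $x$ and radius $r$. It is the indicator of the open set $\{d(\cdot,\partial A)<r\}$. Put $T(A)=\mathbb E\,o_A(X)$, so that $T(A)=T(A^c)=T(-A)$.

\emph{Step 1: removing antipodal pairs.} For any two sets,
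$$o_{A\cap A'}+o_{A\cup A'}\le o_A+o_{A'} .$$
Indeed, if $A'$ does not cut the ball, then one of $A\cap A'$, $A\cup A'$ does not cut it, and the other agrees with $A$ on it. (This submodularity is standard; see \cite{cmp}.) Take $A'=-A^c$ and $D=A\cap A'$. Then $A\cup A'=-D^c$, so that
$$T(D)\le T(A),\qquad K\subset D,\qquad D\cap(-D)=\emptyset .$$

\emph{Step 2: cutting by a half-space.} Let $D$ be any set disjoint from $-D$, and $H$ an open half-space with $0\in\partial H$. We claim that $T(D\cap H)\le T(D)$. Introduce $E=(H\cup D)\setminus(-D)$. Then, pointwise,
\begin{equation}\label{three}
o_{D\cap H}+o_{-(D\cap H)}+o_E\ \le\ o_D+o_{-D}+o_H .
\end{equation}
To check this, suppose first that $H$ does not cut the ball. If the ball lies in $H$, the three sets on the left agree on it with $D$, $\emptyset$ and $(-D)^c$. If it lies in $-H$, they agree with $\emptyset$, $-D$ and $D$. In both cases \eqref{three} is an equality. Suppose now that $H$ cuts the ball.
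\begin{itemize}
\item If $D$ and $-D$ both cut it, the right side is 3.
\item If exactly one of them cuts it, the ball misses the other, since they are disjoint. One of the first two terms on the left vanishes, and the right side is 2.
\item If neither cuts it, the ball lies in $D$, or lies in $-D$, or misses both. Only the first, the second or the third term on the left, respectively, can be nonzero. The right side is 1.
\end{itemize}
Taking expectations in \eqref{three} gives
\begin{equation}\label{int}
2T(D\cap H)+T(E)\le2T(D)+T(H).
\end{equation}
Now $E\cap(-E)=\emptyset$ and $E\cup(-E)\supset H\cup(-H)$. So the closures of $E$ and of $E^c$ both have probability at least $1/2$. By the Gaussian isoperimetric inequality \cite{bo,st}, the open $r$-neighbourhood of a closed set of probability at least $1/2$ has probability at least $\Phi(r)$, where $\Phi$ is the standard normal distribution function. The intersection of the two neighbourhoods is $\{o_E=1\}$. Thus $T(E)\ge2\Phi(r)-1=T(H)$, and \eqref{int} proves the claim.

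\emph{Step 3.} Write $\overline K=\bigcap_{j\ge1}\overline{H_j}$, where the $H_j\supset K$ are open half-spaces with $0\in\partial H_j$. Put $D_j=D\cap H_1\cap\dots\cap H_j$, with $D$ from Step 1. By Step 2, $T(D_j)\le T(A)$. An open ball cut by $K$ meets $K\subset D_j$. It also contains a point outside $\overline K$, which is outside $D_j$ for large $j$. Hence $o_K\le\liminf_jo_{D_j}$, and Fatou's lemma gives $T(K)\le T(A)$. $\square$\\

We note some consequences for later use. Taking for $A$ a half-space shows that $\Lambda(S,\Sigma)$ is stochastically at least $\chi^2_1$. It is at most $|X|^2\sim\chi^2_{2m}$. It is also homogeneous of degree two in $X$, and the laws of $X$ and $\rho X$ are close in total variation when $\rho$ is close to 1. Therefore
\begin{equation}\label{eq}
\text{the laws of all the }\Lambda(S,\Sigma)\text{ are tight, with equicontinuous distribution functions.}
\end{equation}
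For the same reason, if $\Sigma^{-1}\Sigma'$ tends to the identity, then the Kolmogorov distance between the laws of $\Lambda(S,\Sigma')$ and $\Lambda(S,\Sigma)$ tends to zero, uniformly in the cone.

Here is the main result.

\begin{theorem}\label{main}
Assume (A.1--2), fix $\varepsilon$, and let $\min_in_i\to\infty$.
\begin{itemize}
\item[(i)] Let $\eta\to0$. Let the coefficients $a_i$, the distributions $G_i\in\mathcal G_\varepsilon$ and $\eta$-brackets $S_i$ for $(G_i,n_i)$ vary arbitrarily with the sample sizes. Then
$$\limsup\ \sup_{c>0}\Big[\Pp\{R(\theta)>c\}-\Pp\{\Lambda(S,\Sigma)>c\}\Big]\le0 .$$
In particular, with $S=S_*:=[0,\infty)^m$, this holds uniformly over $\mathcal G_\varepsilon^m$.
\item[(ii)] Let $G_i\in\mathcal G_\varepsilon$ be fixed. Suppose that $\delta\mapsto J(G_i,z_\delta(G_i))$ has finite left and right derivatives $s_i'$ and $s_i''$ at $0$, with $a_i(s_i''-s_i')\le0$ for every $i$. Let $S_i$ be the interval with endpoints $s_i',s_i''$. Then the bound is attained:
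$$\sup_{c>0}\big|\Pp\{R(\theta)>c\}-\Pp\{\Lambda(S,\Sigma)>c\}\big|\longrightarrow0 .$$
\end{itemize}
\end{theorem}

\textbf{Remark 1.} When $s_i'=s_i''$ for all $i$, part (ii) is the classical $\chi_1^2$ limit. In part (i), $R(\theta)$ need not have any limit law, and $\hat\theta$ need not be consistent.\\

\textbf{Remark 2.} The worst case occurs arbitrarily near every regular model. Take a quantile line with $k<1$. Suppose that $G_i^{-1}$ is continuous and strictly increasing near $p$, and that $z\mapsto J(G_i,z)$ has a positive derivative at $z(G_i)$. Modify $G_i^{-1}$ in an arbitrarily small neighbourhood of $p$, keeping its value at $p$ and giving it prescribed positive one-sided derivatives there. This changes neither $\theta$ nor $\Sigma$, and it preserves (A.3) for small $\varepsilon$. By (ii), the bound is attained for any compact intervals $S_i\subset(0,\infty)$. As these intervals increase to $(0,\infty)$, the closed cones decrease to $\overline{K(S_*)}$, so $\Lambda(S,\Sigma)\to\Lambda(S_*,\Sigma)$ almost surely. Consequently, at such a model, no valid critical value that is a continuous function of the empirical distributions, in the supremum norm, can be smaller than the quantile of $\Lambda(S_*,\Sigma)$.\\

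\textbf{Proof.} We approximate the empirical processes by Brownian bridges, and split these into the vector $X$ and an independent remainder. Given the remainder, the null hypothesis becomes the boundary of a set $A\subset\R^{2m}$, and $R(\theta)\le d(X,\partial A)^2+\op(1)$. We know only that $A$ contains $K(S)$ and misses $-K(S)$, which is what Theorem \ref{cone} requires. The details are in Parts I--III of the Appendix.

\section{Testing procedures}
Fix a level $\alpha\in(0,1)$, and let $c_\alpha(S,\Sigma)$ be the $(1-\alpha)$-quantile of $\Lambda(S,\Sigma)$. For singular $\Sigma$, take the quantile of $\chi^2_{2m}$. We now estimate $S$ and $\Sigma$.

For one sample, with empirical distribution $G_n$, choose an integer $L\to\infty$ with $L=O(\log n)$. Put $\hat h(t)=\sqrt n\,J(G_n,z_{t/\sqrt n}(G_n))$. Let $\hat S_i$ be the smallest interval containing the difference quotients
$$L\big[\hat h((j+1)/L)-\hat h(j/L)\big],\qquad -L^2\le j<L^2,$$
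computed from sample $i$, and let $\hat S=\prod_i\hat S_i$. The true line may not be consistently estimable. So, in the manner of Berger and Boos \cite{bb}, we maximize over a confidence set for it:
$$\hat c=\sup\ c_\alpha(\hat S,\hat\Sigma).$$
Here the block of $\hat\Sigma$ belonging to each sample ranges over the matrices $\Sigma(G_n,z)$ with $z_{-L/\sqrt n}(G_n)\le z\le z_{L/\sqrt n}(G_n)$.

\begin{theorem}\label{test}
Assume (A.1--2), let $\min_in_i\to\infty$, and put $\hat I=\{\vartheta:R(\vartheta)\le\hat c\}$.
\begin{itemize}
\item[(i)] For every $\varepsilon$,
$$\liminf\ \inf_{a_1,\dots,a_m}\ \inf_{G_1,\dots,G_m\in\mathcal G_\varepsilon}\Pp\{\theta\in\hat I\}\ge1-\alpha .$$
The same holds if $\hat S$ is replaced by $S_*$.
\item[(ii)] Let $G_i\in\mathcal G_\varepsilon$ be fixed. Suppose that $\delta\mapsto J(G_i,z_\delta(G_i))$ is continuously differentiable near $0$, with derivative $s_i$ at $0$. Then $\hat c$ tends in probability to the $(1-\alpha)$-quantile of $\chi^2_1$, and the endpoints of $\hat I$ are $\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\sigma+\op(\sigma)$, where
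$$\sigma^2=\sum_i\frac{a_i^2}{n_i}\Var\big[\psi_{G_i,z(G_i)}(G_i^{-1}(U))+s_i\zeta_{G_i}(U)\big].$$
\end{itemize}
\end{theorem}

The proof is in Part IV of the Appendix. The interval in (ii) is the delta-method interval that one would use if the densities were known.

To test $H_0:J(G_1)=\lambda J(G_2)$, as in \cite{sl}, take $(a_1,a_2)=(1,-\lambda)$ and reject when $R(0)>\hat c$. The values of $\lambda>0$ that are not rejected form a uniformly valid confidence set for the poverty ratio. Differences in differences, and weighted averages over countries with their own lines, are handled in the same way. Our results concern one contrast at a time. Several indices can be combined by Bonferroni's inequality, but we do not determine the sharp law for a joint test.

\section{Numerical study}
The figures in this section are evaluated from the limiting formulas; they are not simulations.

Let $m=1$ and $S=[s^-,s^+]$. After standardization, $K(S)$ is the intersection of two half-planes whose normals make an angle $\beta$. Here $\cos\beta$ is the correlation between $\psi+s^-\zeta$ and $\psi+s^+\zeta$, the latter being replaced by $\zeta$ if $s^+=\infty$. The exterior of the wedge contributes $1-\Phi(\sqrt c)+\beta e^{-c/2}/(2\pi)$ to $\Pp\{\Lambda>c\}$. The interior contributes a bivariate normal orthant probability, equal by \cite{dbo} to $1-\Phi(\sqrt c)-\pi^{-1}\int_0^{\beta/2}e^{-c/(2\cos^2u)}du$. Thus
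\begin{equation}\label{wedge}
\Pp\{\Lambda>c\}=\Pp\{\chi_1^2>c\}+\frac1\pi\int_0^{\beta/2}\Big(e^{-c/2}-e^{-c/(2\cos^2u)}\Big)\,du .
\end{equation}
As $\beta\to0$, the last term is equivalent to $ce^{-c/2}\beta^3/(48\pi)$. Irregularities of any shape, with slopes confined to an angle $\beta$, therefore raise the level of the ordinary test only by $O(\beta^3)$. Doubling the one-sided bound would give an excess of order $\beta$.

\begin{table}[htbp]
$$\begin{array}{|l|c|c|c|c|c|c|}\hline
\beta&0^\circ&30^\circ&60^\circ&90^\circ&120^\circ&180^\circ\\ \hline
\text{Worst level at }c=3.84&0.050&0.051&0.054&0.062&0.074&0.098\\
\text{Sharp critical value}&3.84&3.86&3.98&4.25&4.58&5.14\\
\text{Ratio of square roots}&1&1.00&1.02&1.05&1.09&1.16\\ \hline
\end{array}$$
\caption{One population, $\alpha=0.05$. The last row compares the sharp critical value with $3.84$ on the scale of interval lengths.}\label{t1}
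\end{table}

The last column of Table \ref{t1} bounds every case and gives the coverage of 90.1\% quoted in the abstract. Suppose that the line is a fraction of the median and the poverty rate is $P<1/2$. By the Cauchy--Schwarz inequality, the correlation of $\psi$ and $\zeta$ is at least $-\sqrt{P/(1-P)}$. If $P\le0.2$, then $\beta\le120^\circ$ for every index and every bracket. The critical value $4.58$ is then valid for all such distributions, and it is sharp for the headcount at $P=0.2$. Projection would require $5.99$, and doubling the one-sided bound $5.90$.

For two populations with headcounts $0.2$, median-based lines and $|b_1|=|b_2|$, the cone $K(S_*)$ has three facets. The exterior contribution is a mixture of $\chi^2_1,\chi^2_2,\chi^2_3$ with weights $0.302$, $0.433$ and $0.198$ (see \cite{ss} for the formulas). The interior contribution is negligible at these levels. The ordinary 5\% test has worst level $0.134$. The sharp critical value is $5.91$, against $7.81$ for projection.

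\section{Application to other monotone parameters}
In a Gaussian model, Theorem \ref{cone} gives exact statements. Let $Z\sim N(\mu,\Sigma)$, with $\Sigma$ known and nonsingular, and let $g$ be any function that is nondecreasing in each coordinate. Take for $K$ the open positive orthant, and put $A=\{x:g(\mu+x)\ge g(\mu)\}\setminus(-K)$. Then $g(\mu+x)\ge g(\mu)$ on $A$, and $g(\mu+x)\le g(\mu)$ off $A$. Hence
$$\Pp\Big\{\inf_{|x-Z|<r}g(x)\le g(\mu)\le\sup_{|x-Z|<r}g(x)\Big\}\ge\Pp\{d(X,\partial K)<r\}.$$
Equality holds for $g(x)=\min_jx_j$ and $\mu=0$. So the minimum of tied means is the least favourable of all monotone parameters for the likelihood interval.

When $K$ is an intersection of finitely many half-spaces, the same proof applies with the ball replaced by any symmetric open set that contains it and lies within distance $r$ of each bounding hyperplane. In dimension two, take the rectangle formed by the two marginal intervals of level $1-\alpha$. With $N_1,N_2$ the standardized coordinates, the lower bound is
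$$\Pp\{N_1>-r,N_2>-r\}-\Pp\{N_1>r,N_2>r\}=1-\alpha .$$
Thus substituting the two lower limits, and the two upper limits, into any monotone function gives coverage at least $1-\alpha$. No Bonferroni correction is needed, whatever the correlation.

\section*{Appendix}
We argue along an arbitrary sequence of sample sizes, coefficients and distributions in $\mathcal G_\varepsilon$, which gives the stated uniformity. Events defined by infima or suprema are built from analytic sets, and so are measurable after completion. Parts I and II concern one population, whose index we omit. Constants $C$ do not depend on $G$ or $n$.

\subsection*{Part I: expansions}
Write $Q=G^{-1}$ and $Y_j=Q(U_j)$, with independent uniform $U_j$. Let $F_\pi=\sum_j\pi_j\delta_{Y_j}$ and
$$\nu_\pi(g)=\sqrt n\Big[\sum_j\pi_jg(U_j)-\int_0^1g\Big].$$
Equal weights give the uniform empirical process $\mathbb G_n$. Put $z_n(t)=z_{t/\sqrt n}(G)$, truncated as in the definition of $h$, and $\varphi_t=\psi_{G,z_n(t)}\circ Q$.

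Let $\mathcal V$ be the class of differences of two monotone functions from $(0,1)$ to $[0,C_0]$, where $C_0=1\vee\sup(W_u+W_v)$. It contains all $\varphi_t$ and their differences, and it does not depend on $G$. Its $L_2$ bracketing entropy at radius $\rho$ is $O(1/\rho)$ \cite[Theorem 2.7.5]{vw}, so it is Donsker. Choose a Brownian bridge $\mathbb B$ with $\mathbb G_n-\mathbb B=\op(1)$ uniformly on intervals, and write $\mathbb B(g)=\int g\,d\mathbb B$. The approximation extends to $\mathcal V$ by taking mixtures of indicators. It extends to $\zeta$ by truncation, since $\zeta$ is monotone with bounded fourth moment. Likewise, empirical covariances between members of $\mathcal V\cup\{\zeta\}$ are uniformly consistent, and $\max_j\zeta(U_j)=\op(\sqrt n)$. Put
$$X=(\mathbb B(\varphi_0),\mathbb B(\zeta))\sim N(0,\Sigma).$$

Let $z_{-\varepsilon}(G)\le z\le z'\le z_\varepsilon(G)$. By (A.3), $G(z)\ge\varepsilon/C_0^2$. Taylor's formula in \eqref{layer} then gives, for every distribution $F$,
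\begin{equation}\label{tay}
\Big|J(F,z)-J(G,z)-\int\psi_{G,z}\,d(F-G)\Big|\le C\|F-G\|_\infty^2 .
\end{equation}
(When $\|F-G\|_\infty$ is not small, use the boundedness of the left side.) We also have
\begin{equation}\label{gla}
\Var_G(\psi_{G,z'}-\psi_{G,z})\le C\,[J(G,z')-J(G,z)].
\end{equation}
This follows from the classical argument, due to Glaeser, that bounds the gradient of a nonnegative function. Let $g$ be the centred version of $\psi_{G,z'}-\psi_{G,z}$, and let $dF=(1-\rho g)\,dG$ for a small constant $\rho$. Then $\|F-G\|_\infty^2\le\rho^2\Var g$, and by \eqref{tay}
$$0\le J(F,z')-J(F,z)\le J(G,z')-J(G,z)-(\rho-2C\rho^2)\Var g .$$

Now fix $M$ and consider weights with $\ell(\pi)\le M$. With $r_j=n\pi_j-1$, we have $\ell(\pi)=2\sum_j[r_j-\log(1+r_j)]$. So the $r_j$ are bounded and $\sum_jr_j^2\le C$. By the Cauchy--Schwarz inequality, $|\nu_\pi(g)-\mathbb G_n(g)|$ is at most $C$ times the empirical standard deviation of $g$. Hence, uniformly in these weights, $\nu_\pi$ is bounded in probability on $\mathcal V\cup\{\zeta\}$ and asymptotically equicontinuous on $\mathcal V$. We obtain the following four relations, all uniform in $\ell(\pi)\le M$.

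First, by \eqref{tay}, uniformly in $t$,
\begin{equation}\label{e1}
\sqrt n\,[J(F_\pi,z_n(t))-J(G)]=h(t)+\nu_\pi(\varphi_t)+\Op(n^{-1/2}).
\end{equation}

Second, uniformly in $t,t'$,
\begin{equation}\label{e2}
|\nu_\pi(\varphi_t-\varphi_{t'})|\le\op(1)\,\big(1+|h(t)-h(t')|\big).
\end{equation}
If $|h(t)-h(t')|\le n^{1/4}$, this follows from \eqref{gla} and equicontinuity. Otherwise it follows from the boundedness of $\nu_\pi$.

Third, uniformly for bounded $t$,
\begin{equation}\label{e3}
z_{t/\sqrt n}(F_\pi)=z_n(\tau_\pi(t)),\qquad\tau_\pi(t)=t+\nu_\pi(\zeta)+\op(1).
\end{equation}
For a mean line, $\tau_\pi(t)=t+\nu_\pi(\zeta)(1+t/\sqrt n)$. For a quantile line, let $V$ be the distribution function of $\sum_j\pi_j\delta_{U_j}$. Then $F_\pi^{-1}=Q\circ V^{-1}$, and we take $\tau_\pi(t)=\sqrt n\,[V^{-1}(p+t/\sqrt n)-p]$. Equicontinuity gives $\sqrt n\,[V(p+u/\sqrt n)-p]=u-\nu_\pi(\zeta)+\op(1)$ for bounded $u$, and \eqref{e3} follows by inversion.

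Fourth, with $x_\pi=(\nu_\pi(\varphi_0),\nu_\pi(\zeta))$,
\begin{equation}\label{e4}
|x_\pi-X|^2\le\ell(\pi)+\op(1).
\end{equation}
Indeed, let $g$ be a combination of $\varphi_0$ and $\zeta$ with bounded coefficients. Let $\bar g$ be its sample mean, and put $g_j=(g(U_j)-\bar g)/\sqrt n$. Sum the inequality $\log u\le u-1$ at the points $u=n\pi_j(1-g_j)$. This gives
$$2(\nu_\pi-\mathbb G_n)(g)\le\ell(\pi)-2\sum_j\log(1-g_j)=\ell(\pi)+\Var g+\op(1).$$
The coefficient vector $\Sigma^{-1}(x_\pi-X)$, which is $\Op(1)$, yields \eqref{e4}.

\subsection*{Part II: reweighting the sample}
For $y\in\R^2$, let $e_t[y]$ be the linear combination of $\varphi_t$ and $\zeta$ whose covariances with $(\varphi_t,\zeta)$ equal $y$. By (A.3), its coefficients are bounded when $y$ is bounded. Moreover, $\Var e_0[y]=|y|^2$. The Gaussian process
$$\mathbb B^\perp(g)=\mathbb B(g)-\Cov(e_0[X],g),$$
in which the covariance is computed for given $X$, is uncorrelated with $X$ and so independent of it. For $x=(v,t)$ define
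$$\Theta(x)=h(t)+\mathbb B^\perp(\varphi_t)+\Cov(e_0[x],\varphi_t).$$
The random function $\Theta$ is independent of $X$. Put $\Delta(\pi)=\sqrt n\,[J(F_\pi)-J(G)]$, and let $S$ be an $\eta$-bracket, with $\eta\to0$.\\

\textbf{Claim.} \emph{Fix $M$. There is a constant $C$ such that, for each $\kappa\in(0,1)$, the following holds with probability tending to one. For every $x=(v,t)$ with $|x-X|^2\le M$, each of the four inequalities
$$\Delta(\pi)\ge\Theta(x),\quad\Delta(\pi)\ge v+\inf_{s\in S}st,\quad\Delta(\pi)\le\Theta(x),\quad\Delta(\pi)\le v+\sup_{s\in S}st$$
is satisfied by some $\pi$ with $\ell(\pi)\le|x-X|^2+C\kappa$.}\\

We prove the first two; the others follow by reversing signs. For $t'\in\{t,0\}$, take
$$g=e_0[x-X]+2\kappa\,e_{t'}[(1,1)],\qquad n\pi_j=1+(g(U_j)-\bar g)/\sqrt n .$$
These weights are positive with probability tending to one. Uniformly in $x$, we have $\ell(\pi)=\Var g+\op(1)$, which gives the bound on $\ell(\pi)$. Also
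$$\nu_\pi(\phi)=\mathbb B(\phi)+\Cov(g,\phi)+\op(1),\qquad\phi\in\mathcal V\cup\{\zeta\}.$$
In particular $\nu_\pi(\zeta)=t+2\kappa+\op(1)$. By \eqref{e3}, $z(F_\pi)\ge z_n(t+\kappa)$ with probability tending to one.

Take $t'=t$. Monotonicity of $J(F_\pi,\cdot)$ and \eqref{e1} give
$$\Delta(\pi)\ge h(t)+\nu_\pi(\varphi_t)-\op(1)=\Theta(x)+2\kappa-\op(1).$$

Take $t'=0$. Monotonicity, \eqref{e1} and \eqref{e2} give, for some nonnegative $\omega=\op(1)$,
$$\Delta(\pi)\ge v+2\kappa+h(t+\kappa)-\omega|h(t+\kappa)|-\op(1).$$
We may assume that $\inf_{s\in S}st$ is finite. Put $t_1=t+\kappa/2$, which is $\Op(1)$. By \eqref{br}, $h(t+\kappa)\ge s_0t_1-\eta$ for some $s_0\in S$. The map $u\mapsto u-\omega|u|$ is increasing when $\omega<1$, and $\omega|t_1|\le\kappa/2$ with probability tending to one. Therefore
$$h(t+\kappa)-\omega|h(t+\kappa)|\ge s_0(t_1-\omega|t_1|)-2\eta\ge s_0t-2\eta .$$
This proves the Claim. No upper bound on the slopes was used.

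\subsection*{Part III: proof of Theorem \ref{main}}
(i) Carry out Parts I and II independently for the $m$ populations. Let $X=(X_1,\dots,X_m)$ and $K=K(S)$, and define
$$A=\Big(\Big\{x\in\R^{2m}:\sum_ib_i\Theta_i(x_i)\ge0\Big\}\cup K\Big)\setminus(-K).$$
This random set is independent of $X$. It contains $K$ and misses $-K$.

Fix $c$ and $\kappa$, and work on the event that the Claim holds for each population with $M=c$. Recall that $\theta(\pi)-\theta=\sum_ib_i\Delta_i(\pi)$. Let $x\in A$ satisfy $|x-X|^2<c$. Then
$$\sum_ib_i\Theta_i(x_i)\ge0\qquad\text{or}\qquad\sum_i\inf_{s\in S_i}b_i(v_i+st_i)\ge0 .$$
In either case, apply the Claim to each population in the direction given by the sign of $b_i$. We obtain weights with $\theta(\pi)\ge\theta$ and $\ell(\pi)\le c+mC\kappa$. A point $x\notin A$ has $\sum_ib_i\Theta_i(x_i)<0$ or belongs to $-K$. If $|x-X|^2<c$, it yields in the same way weights with $\theta(\pi)\le\theta$ and the same bound on $\ell(\pi)$.

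When $d(X,\partial A)^2<c$, points of both kinds exist. Applying Theorem \ref{cone} conditionally on the $\mathbb B_i^\perp$, we get
$$\Pp\{R(\theta)\le c+mC\kappa\}\ge\Pp\{d(X,\partial A)^2<c\}-o(1)\ge\Pp\{\Lambda(S,\Sigma)<c\}-o(1).$$
By \eqref{eq}, we may let $\kappa\to0$, and a finite grid of values of $c$ then gives uniformity in $c$.

(ii) Rescale the $a_i$ so that $\max_i|b_i|=1$; this changes neither $R(\theta)$ nor $K$. The function $h_i(t)$ converges locally uniformly to $s_i't$ for $t\le0$ and to $s_i''t$ for $t\ge0$. Hence $S_i$ is an $\eta$-bracket for some $\eta\to0$, and (i) applies. By the sign condition, $b_i$ times this limit is $\min_{s\in S_i}b_ist$. Put
$$\Psi(x)=\sum_i\min_{s\in S_i}b_i(v_i+st_i),$$
so that $K=\{\Psi>0\}$ and $\partial K=\{\Psi=0\}$. By \eqref{e1}--\eqref{e3}, uniformly in $\ell(\pi)\le M$,
\begin{equation}\label{lin}
\theta(\pi)-\theta=\Psi(x_\pi)+\op(1).
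\end{equation}
Moving a coordinate $v_i$ with $|b_i|=1$ shows that $d(x,\partial K)\le C|\Psi(x)|$. So $\theta(\pi)\ge\theta$ forces $d(x_\pi,K)=\op(1)$, and $\theta(\pi)\le\theta$ forces $d(x_\pi,K^c)=\op(1)$. By \eqref{e4}, on the event $R(\theta)<M$,
$$R(\theta)\ge\max\{d(X,K),d(X,K^c)\}^2-\op(1)=\Lambda(S,\Sigma)-\op(1).$$
Since $M$ is arbitrary, this and \eqref{eq} give the reverse of the inequality in (i). $\square$

\subsection*{Part IV: proof of Theorem \ref{test}}
(i) Consider one population, and let $\tau$ be the function in \eqref{e3} for equal weights. For $t_1<t_2$ in $[-L,L]$, put $D=h(\tau(t_2))-h(\tau(t_1))$. By \eqref{e1} and \eqref{e2}, uniformly,
\begin{equation}\label{inc}
|\hat h(t_2)-\hat h(t_1)-D|\le\op(1)(1+D).
\end{equation}
Fix $\eta$. We show that $\hat S_i=[\hat s^-,\hat s^+]$ is an $\eta$-bracket with probability tending to one.

Let $0\le t\le1/\eta$. By \eqref{e3}, there are grid points with $0\le\tau(t_1)\le\tau(t_2)\le t+\eta$ and $t_2-t_1\ge t+\eta/2$. Then \eqref{inc} gives
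$$\hat s^-(t+\eta/2)\le(1+\op(1))\,h(t+\eta)+\op(1).$$
Let $-1/\eta\le t<-\eta$. Choose grid points with $\tau(t_1)\le t+\eta$, $\tau(t_2)\ge0$ and $t_2-t_1\le|t|-\eta/2$. Then
$$(1-\op(1))\,|h(t+\eta)|\le\hat s^+(|t|-\eta/2)+\op(1).$$
For $-\eta\le t<0$ we have $h(t+\eta)\ge0$. These three bounds are uniform in $t$, and they give the first inequality in \eqref{br}. The second is symmetric. Hence the $\hat S_i$ are $\eta$-brackets with probability tending to one, for some deterministic sequence $\eta\to0$.

By \eqref{e3}, the true line lies in the range defining $\hat c$ with probability tending to one. Moreover,
\begin{equation}\label{sig}
\Sigma(G_n,z)-\Sigma(G,z)=\op(1)\quad\text{uniformly for }z_{-\varepsilon}(G)\le z\le z_\varepsilon(G).
\end{equation}
Indeed, $\|\psi_{G_n,z}-\psi_{G,z}\|_\infty\le C\|G_n-G\|_\infty$ and empirical covariances are uniformly consistent. The use of $\zeta_{G_n}$ only rescales the score by $1+\op(1)$, for a mean line, or alters it on a fraction $\op(1)$ of the sample, for a quantile line.

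Fix a small $\rho>0$. By the observation following \eqref{eq}, with probability tending to one,
$$\hat c\ \ge\ c_{\alpha+\rho}(\hat S,\Sigma)\ \ge\ c^*:=\inf\{c_{\alpha+\rho}(S,\Sigma):S\text{ is a product of $\eta$-brackets}\}.$$
The number $c^*$ is not random. Theorem \ref{main}(i) is uniform over the brackets, so $\Pp\{R(\theta)>c^*\}\le\alpha+\rho+o(1)$. Letting $\rho\to0$ proves (i). The same argument applies to $S_*$, which is always a product of brackets.

(ii) We first show that $\hat s^-$ and $\hat s^+$ tend in probability to the derivative $s$. Uniformly over the grid,
$$L\,[\tau((j+1)/L)-\tau(j/L)]=1+\op(1).$$
For a mean line this is immediate. For a quantile line, each increment is $\sqrt n$ times a sum of $\sqrt n/L+O(1)$ uniform spacings. Its relative variance is $O(L/\sqrt n)$, so Chebyshev's inequality and a union bound over the $2L^2$ increments suffice. In particular $|\tau|\le2L$ on the grid, with probability tending to one.

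On $[-2L,2L]$ we have $h'=s+o(1)$, and \eqref{gla} gives $\Var(\varphi_t-\varphi_0)\le n^{-1/3}$ for large $n$. For a uniformly bounded class with bracketing entropy $O(1/\rho)$ at radius $\rho$ and variances at most $\delta^2$, the expected supremum of $|\mathbb G_n|$ is $O(\delta^{1/2}+\delta^{-1}n^{-1/2})$ \cite[Lemma 3.4.2]{vw}. Thus
$$\sup_{|t|\le2L}|\mathbb G_n(\varphi_t-\varphi_0)|=\Op(n^{-1/12})=\op(1/L).$$
By \eqref{e1}, all the difference quotients of $\hat h$ equal $s+\op(1)$, uniformly.

Next, \eqref{gla} and \eqref{sig} show that all the matrices in the definition of $\hat c$ equal $\Sigma+\op(1)$. Normalize $\max_i|b_i|=1$. The cone $K(\hat S)$ is an intersection of $2^m$ half-spaces whose normals differ by $\op(1)$. So $\hat c$ tends in probability to the $(1-\alpha)$-quantile of $\chi^2_1$.

Finally, $\Psi$ is now linear and $\Var\Psi(X)=\sigma^2$, which is bounded away from zero. For fixed $c$,
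$$\sup_{\ell(\pi)\le c}\theta(\pi)=\theta+\Psi(X)+\sqrt c\,\sigma+\op(1).$$
The upper bound follows from \eqref{e4} and \eqref{lin}, and the lower bound from the Claim with $S_i=\{s_i\}$. The infimum is treated in the same way. Since $\hat\theta=\theta+\Psi(X)+\op(1)$ by \eqref{lin}, monotonicity in $c$ gives the stated endpoints. $\square$

\begin{thebibliography}{99}
\bibitem{am} Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
\bibitem{bb} Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
\bibitem{bs} Berger, Y. G. and Skinner, C. J. (2003). Variance estimation for a low income proportion. \emph{Appl. Statist.} 52, 457--468.
\bibitem{bo} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.
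\bibitem{cmp} Chambolle, A., Morini, M. and Ponsiglione, M. (2012). A nonlocal mean curvature flow and its semi-implicit time-discrete approximation. \emph{SIAM J. Math. Anal.} 44, 4048--4077.
\bibitem{ch} Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\bibitem{dr} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.
\bibitem{gr} Gromov, M. (2003). Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 178--215.
\bibitem{mvv} Molanes Lopez, E. M., Van Keilegom, I. and Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. \emph{Scand. J. Statist.} 36, 413--432.
\bibitem{na} Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
\bibitem{ow} Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
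\bibitem{dbo} Owen, D. B. (1956). Tables for computing bivariate normal probabilities. \emph{Ann. Math. Statist.} 27, 1075--1090.
\bibitem{pr} Preston, I. (1995). Sampling distributions of relative poverty statistics. \emph{Appl. Statist.} 44, 91--99.
\bibitem{sl} Seck, C. T. and Lo, G. S. (2017). Uniform weak convergence of poverty measures with relative poverty lines. arXiv:1711.06249.
\bibitem{ss} Silvapulle, M. J. and Sen, P. K. (2005). \emph{Constrained Statistical Inference}. Wiley, Hoboken.
\bibitem{ssk} Sreelakshmi, N., Suresh, S. and Kattumannil, S. K. (2026). Empirical likelihood inference for Sen and Sen--Shorrocks--Thon indices. arXiv:2603.17327.
\bibitem{st} Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.
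\bibitem{yqq} Yang, B., Qin, G. and Qin, J. (2011). Empirical likelihood-based inferences for a low income proportion. \emph{Canad. J. Statist.} 39, 1--16.
\bibitem{zh} Zheng, B. (2001). Statistical inference for poverty measures with relative poverty lines. \emph{J. Econometrics} 101, 337--356.
\end{thebibliography}
\end{document}
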